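\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bits}{\{-1,1\}}
\newcommand{\FS}{\mathrm{FS}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{Short Proofs for Learning and Testing Juntas\\ from Fourier Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At\i c\i\ and Servedio (2007) proved three theorems about $k$-juntas and the oracle $\FS$, which samples from the Fourier spectrum of a Boolean function. We give simpler, self-contained proofs of all three:
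\begin{itemize}
\item $O(k/\eps)$ calls to $\FS$ suffice to test $k$-juntas.
\item $\Omega(\sqrt{k})$ calls to $\FS$ are necessary to test $k$-juntas.
\item $O(k/\eps)$ calls to $\FS$ and $O(2^k\log(1/\eps))$ random examples suffice to learn $k$-juntas efficiently. This saves a factor of $\log k$ in the number of $\FS$ calls.
\end{itemize}
Both upper bounds follow in a few lines from one observation: a growing set can be enlarged at most $k+1$ times while it has at most $k$ elements. The lower bound follows from a birthday argument, applied to functions whose nonzero Fourier coefficients have equal magnitude and form a product set.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A $k$-junta is a Boolean function in which at most $k$ of the $n$ input variables matter. A sample from its Fourier spectrum is a set consisting only of such variables, and quantum examples supply these samples \cite{BV,BJ}. At\i c\i\ and Servedio \cite{AS07} used this to test and learn juntas with a number of examples independent of $n$. They also proved a lower bound for testers that see only Fourier samples.

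Their tester and their learner begin in the same way, by forming the union $T$ of some samples, but the two are analyzed separately. For testing, one rounds a truncated Fourier series and adds up the waiting times between new variables. For learning, one shows that $T$ contains every variable of large influence, and then bounds the joint effect of the other variables by a hybrid argument. The surveys \cite[Section~2.2.3]{MdW} and \cite[Section~5.3]{AdW} follow the same two outlines. Our purpose is to replace both analyses by a single count, and to give a comparably short proof of the lower bound.

\subsection{Our results}

We prove Theorems III.3, III.5 and IV.5 of \cite{AS07} at full strength. The algorithms are theirs, apart from the choice of sample sizes. Beyond the Fourier expansion, our proofs use only linearity of expectation, the union bound and Markov's inequality.

Let $\rho(T)$ be the probability that $f$ changes value when the variables outside $T$ are resampled. We show that for \emph{every} Boolean function $f$, the union $T$ of $m$ Fourier samples satisfies
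\begin{equation}\label{eq:main}
\E\bigl[\rho(T)\cdot\mathbf{1}_{|T|\le k}\bigr]\ \le\ \frac{k+1}{2m}.
\end{equation}

If $f$ is $\eps$-far from every $k$-junta, then $\rho(T)\ge\eps$ whenever $|T|\le k$. So \eqref{eq:main} says that $T$ is usually large, which is the testing theorem. There is no real-valued approximation to round and there are no waiting times. The earlier proof of this theorem is already short, so the saving is smallest here.

If $f$ is a $k$-junta, then $|T|\le k$ always. So \eqref{eq:main} says that $\rho(T)$ is usually small, which gives the learning theorem. We need no individual influences, no influence threshold, no hybrid argument and no averaging over random truth tables. Dropping the threshold also reduces the number of $\FS$ calls from $O(\eps^{-1}k\log k)$ to $O(k/\eps)$.

For the lower bound we keep the addressing function and the birthday argument of \cite{AS07}, but change the hard juntas. Theirs identify antipodal leaves of a decision tree up to random signs, which creates parity constraints in the spectrum. Ours are a smaller addressing function times a two-bit AND. One expansion then describes both spectra, and there are no constraints to analyze.

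Several ingredients are borrowed. The quantity $\rho$, its Fourier formula and its relation to distance from juntas go back to the \emph{variation} of Fischer \emph{et al.}\ \cite{FKRSS}; see also \cite[Section~2.4]{ABRW}. The count behind \eqref{eq:main} is the familiar way of turning a mistake bound into a bound on expected error (cf.\ \cite{Lit}). Our treatment of the learner's hypothesis is a discrete version of Cover and Hart's analysis of the nearest neighbor rule \cite{CH}. The two-bit AND is the basic example of a bent function \cite{Rot}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the models and proves \eqref{eq:main}. The two testing theorems are in Section~\ref{sec:test}, and the learning theorem is in Section~\ref{sec:learn}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The problems and the models}

Throughout, $f\colon\bits^n\to\bits$, $1\le k\le n$ and $0<\eps\le 1/2$. We write $[n]=\{1,\dots,n\}$ and $\dist(f,g)=\P_x[f(x)\ne g(x)]$, with $x$ uniform. We call $f$ \emph{$\eps$-far} if $\dist(f,g)\ge\eps$ for every $k$-junta $g$.

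\begin{description}
\item[Testing:] Accept if $f$ is a $k$-junta and reject if $f$ is $\eps$-far, in each case with probability at least $2/3$.
\item[Learning:] Given that $f$ is a $k$-junta, output a hypothesis $h$ that satisfies $\dist(f,h)\le\eps$ with probability at least $2/3$.
\end{description}

An algorithm is \emph{efficient} if its running time is $\mathrm{poly}(n,2^k,1/\eps)$. Each call to the random example oracle $\EX(f)$ returns $(x,f(x))$ for a fresh uniform $x$. A \emph{quantum example} is a copy of the state $2^{-n/2}\sum_x|x,f(x)\rangle$.

\subsection{Harmonic analysis and the oracle $\FS$}

The monomials $\chi_S(x)=\prod_{i\in S}x_i$, for $S\subseteq[n]$, are an orthonormal basis under the uniform distribution. Thus $f=\sum_S\hat f(S)\chi_S$, where $\hat f(S)=\E[f\chi_S]$ and $\sum_S\hat f(S)^2=1$.

\begin{definition}
Each call to $\FS(f)$ returns an independent random subset of $[n]$, equal to $S$ with probability $\hat f(S)^2$.
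\end{definition}

If $f$ ignores $x_i$ and $i\in S$, then flipping $x_i$ negates $f\chi_S$, so $\hat f(S)=0$. Hence $\FS(f)$ returns only variables on which $f$ depends.

\begin{fact}[See \cite{BJ}]
There is an efficient measurement of one quantum example that reports success with probability $1/2$ and, given success, returns a draw from $\FS(f)$.
\end{fact}

This fact serves only to translate our upper bounds into quantum examples. Obtaining $m$ draws takes $2m$ examples on average, so $24m$ examples suffice except with probability at most $1/12$. Both algorithms below fail with probability at most $1/4$, which leaves room for this loss.

\subsection{The union of Fourier samples}

Given $U\subseteq[n]$, draw $x$ uniformly and obtain $x'$ from $x$ by replacing the coordinates outside $U$ with fresh uniform bits. Define
\[
\rho(U)=\P[f(x)\ne f(x')].
\]

\begin{lemma}[See \cite{FKRSS}]\label{lem:rho}
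A draw $S$ from $\FS(f)$ satisfies $\P[S\not\subseteq U]=2\rho(U)$.
\end{lemma}

\begin{proof}
The product $\chi_S(x)\chi_{S'}(x')$ equals $1$ if $S=S'\subseteq U$. Otherwise one of the independent uniform bits occurs in it exactly once, so its mean is $0$. Hence
\[
1-2\rho(U)=\E[f(x)f(x')]=\sum_{S\subseteq U}\hat f(S)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:count}
For every $f$, the union $T$ of $m$ draws from $\FS(f)$ satisfies \eqref{eq:main}.
\end{lemma}

\begin{proof}
Call a draw \emph{productive} if the union $U$ of the earlier draws has at most $k$ elements and this draw enlarges it. At most $k+1$ draws are productive.

By Lemma~\ref{lem:rho}, given $U$, the next draw is productive with probability $2\rho(U)\mathbf{1}_{|U|\le k}$. The same lemma shows that this quantity cannot increase when $U$ is replaced by its superset $T$. So each of the $m$ draws is productive with probability at least $\E[2\rho(T)\mathbf{1}_{|T|\le k}]$, and these $m$ probabilities sum to at most $k+1$.
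\end{proof}

\section{Testing juntas}\label{sec:test}

With classical membership queries, $O(k\log k+k/\eps)$ queries suffice to test juntas \cite{Bla}. For $\FS$, the simplest earlier proofs of the $O(k/\eps)$ bound that we know are the original one and its restatement in \cite[Section~2.2.3]{MdW}. Its rounding step also appears as \cite[Lemma~2.14]{ABRW}.

Stronger results are now available by heavier methods. Bao, Gao and Yao \cite{BGY} obtain a tester with two-sided error from $O(k/(\eps\log k))$ samples, using polynomial estimators and a Poisson Poincar\'e inequality. They and Kayal \emph{et al.}\ \cite{KMSS} also prove, by moment matching, that $\Omega(\sqrt k)$ queries are necessary even with quantum membership queries. We use none of these results.

\subsection{Testing with $O(k/\eps)$ $\FS$ oracle calls}

\begin{theorem}\label{thm:test}
There is an efficient tester for $k$-juntas that makes $m=\lceil 2(k+1)/\eps\rceil$ calls to $\FS$. It always accepts a $k$-junta, and it rejects an $\eps$-far function with probability at least $3/4$.
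\end{theorem}

\begin{proof}
Let $T$ be the union of the $m$ draws, and accept if and only if $|T|\le k$. A $k$-junta is always accepted.

Suppose $f$ is $\eps$-far and $|U|\le k$. For each setting of the fresh bits in $x'$, the map $x\mapsto f(x')$ is a $k$-junta, so $\rho(U)\ge\eps$. Lemma~\ref{lem:count} therefore gives
\[
\eps\cdot\P[\,|T|\le k\,]\le\frac{k+1}{2m}\le\frac{\eps}{4}.\qedhere
\]
\end{proof}

\subsection{A lower bound for testing with $\FS$}

\subsubsection{A first attempt}

The addressing function uses $r$ address bits to select one of $2^r$ data bits. One would like to say that it looks like a smaller addressing function, which has two fewer address bits and uses a random quarter of the data bits. This fails because each of the two extra address bits appears in half the Fourier samples of the larger function, and in none of the smaller.

To repair this, multiply the smaller function by the AND of the two missing bits (with $-1$ as \textsc{True}):
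\[
b(x_1,x_2)=\tfrac12(1+x_1+x_2-x_1x_2).
\]
The four coefficients of $b$ have equal magnitude. So this factor adds a uniformly random subset of $\{1,2\}$ to each sample, which is exactly what was missing.

\subsubsection{The $\Omega(\sqrt k)$ bound}

\begin{theorem}\label{thm:lower}
Let $k\ge32$, let $R=2^r$ be the power of two with $3k/2\le R<3k$, and let $n\ge r+R$. Every tester for $k$-juntas with $\eps\le1/6$ whose only oracle is $\FS$ makes more than $\sqrt k/2$ calls.
\end{theorem}

The proof in \cite{AS07} treats $k=r+2^{r-1}$, with $n\ge r+2^r$ and $\eps=1/6$. For $r\ge6$, Theorem~\ref{thm:lower} includes exactly these parameters.

\begin{proof}
Use $r$ address variables $x_1,\dots,x_r$ and $R$ data variables $y_a$, one for each \emph{label} $a\in\bits^r$. Any further variables are ignored. For an injection $\tau\colon\bits^{r-2}\to\bits^r$, let
\[
f(x,y)=y_x,\qquad g_\tau(x,y)=b(x_1,x_2)\,y_{\tau(x_3,\dots,x_r)}.
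\]
Each $g_\tau$ is a $k$-junta, since $r+R/4<\log_2(3k)+3k/4\le k$. On the other hand, any $k$-junta ignores at least $R-k\ge R/3$ data variables. Given that $x$ selects one of these, the junta disagrees with $f$ with probability $1/2$. So $f$ is $1/6$-far.

For any injection $\sigma$ from $\bits^s$ to the labels, and any $u\in\bits^s$,
\[
y_{\sigma(u)}=\sum_{w\in\bits^s}y_{\sigma(w)}\prod_{i=1}^s\frac{1+w_iu_i}{2}
=2^{-s}\sum_{w\in\bits^s}\ \sum_{X\subseteq[s]}\chi_X(w)\cdot\chi_X(u)\,y_{\sigma(w)}.
\]
The monomials $\chi_X(u)y_{\sigma(w)}$ are distinct, and their coefficients have equal magnitude. Taking $\sigma$ to be the identity shows that $\FS(f)$ returns a uniform pair $(X,a)$, where $X\subseteq[r]$ and $a$ is a label. Taking $\sigma=\tau$ and multiplying by $b$ shows that $\FS(g_\tau)$ returns a uniform pair $(X,a)$, where $X\subseteq[r]$ and $a$ is one of the $R/4$ labels in the image of $\tau$.

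Now take $q\le\sqrt k/2$ samples, either from $f$ or from $g_\tau$ for a single uniformly random $\tau$. In either experiment, some label repeats with probability at most
\[
\eta=\binom q2\frac4R<\frac{k}{2R}\le\frac13.
\]
In either experiment, the sets $X$ are independent and uniform, and they are independent of the labels. Also, the distribution of the label sequence is invariant under renaming the $R$ labels. So, given that no label repeats, the label sequence is uniform among sequences of distinct labels, and the two experiments have the same distribution.

Let $\alpha$ be an algorithm's acceptance probability under this common distribution. Its acceptance probabilities in the two experiments both lie in $[(1-\eta)\alpha,\ (1-\eta)\alpha+\eta]$. They differ by less than $1/3$, so the algorithm is not a tester.
\end{proof}

\section{Learning juntas}\label{sec:learn}

\subsection{Known results}

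The learner of \cite[Theorem~IV.5]{AS07} uses $O(\eps^{-1}k\log k)$ calls to $\FS$ and $O(2^k\log(1/\eps))$ random examples. The logarithm in the first bound is the cost of collecting every variable of influence at least $\eps/(10k)$. It is still present in the surveys \cite{AdW,Cha}. As noted in \cite{AS07}, an earlier result \cite{AS05} implies that $\Omega(2^k)$ oracle calls in total are necessary at $\eps=1/10$; we do not revisit that bound.

\subsection{The learning algorithm and a direct analysis}

\begin{theorem}\label{thm:learn}
There is an efficient algorithm that learns $k$-juntas to accuracy $\eps$, with probability at least $3/4$, from $O(k/\eps)$ calls to $\FS$ and $O(2^k\log(1/\eps))$ random examples.
\end{theorem}

\begin{proof}
The algorithm is as follows.
\begin{description}
\item[Stage 1:] Let $T$ be the union of $m=\lceil4(k+1)/\eps\rceil$ draws from $\FS(f)$.
\item[Stage 2:] Draw $N=\lceil2^k\ln(8/\eps)\rceil$ examples from $\EX(f)$. Say that an example $(z,f(z))$ \emph{matches} $x$ if $z$ and $x$ agree on $T$. Let $h(x)=f(z)$ for the first example that matches $x$, and let $h(x)=-1$ if there is none.
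\end{description}
Since $f$ is a $k$-junta, $|T|\le k$. Thus $h$ is a table with at most $2^k$ entries, filled in one pass over the examples, and the algorithm is efficient.

Fix $T$ and $x$. The probability that no example matches $x$ is at most $(1-2^{-k})^N\le\eps/8$. Matching depends only on the coordinates in $T$. So, given that a match exists, the first one has uniform coordinates outside $T$, just like $x'$ in the definition of $\rho(T)$. Averaging over $x$ and $T$, and applying Lemma~\ref{lem:count}, we get
\[
\E[\dist(f,h)]\le\frac\eps8+\E[\rho(T)]\le\frac\eps8+\frac{k+1}{2m}\le\frac\eps4.
\]
By Markov's inequality, $\P[\dist(f,h)>\eps]\le1/4$.
\end{proof}

\section{Conclusion}

The testing and learning theorems of \cite{AS07} are two cases of inequality \eqref{eq:main}: after $O(k/\eps)$ Fourier samples, it is likely that their union either has more than $k$ elements or nearly determines $f$. Their lower bound reduces to the difficulty of telling a set from a random quarter of it before any sample repeats.

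The tester analyzed here rejects only after seeing $k+1$ relevant variables, so our count does not reach the $O(k/(\eps\log k))$ bound of \cite{BGY}. Does that bound have a similarly elementary proof?

\end{document}
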